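\documentclass[5p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\biboptions{authoryear,round}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Ndim}{\operatorname{Ndim}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Exact Natarajan Dimension of Multiclass Linear Predictors
on a Prescribed Feature Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Li proved that linear predictors with \(k\ge3\) distinct class
weights have Natarajan dimension \(n(k-1)-1\) when every vector of
\(\R^n\), \(n\ge3\), is available as an input. We show that their lower
bound needs almost none of this freedom. For \(n\ge4\), it holds on every
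set that is not covered by finitely many hyperplanes, which gives a
multiclass analogue of Dudley's theorem on vector spaces of functions.
For Chebyshev features, such as polynomials in one variable, every set of
\(n(k-1)-1\) inputs is shattered. The same dimension is attained by cubic
splines, by ReLU features under a mild rank condition, and on Boolean
cubes with at least \(16nk\) points. The condition \(n\ge4\) is sharp:
for \(n=3\), the dimension can drop to \(2k-2\), and no further.
\end{abstract}
\begin{keyword}
Natarajan dimension \sep Multiclass classification \sep Feature maps
\sep Chebyshev systems \sep Davenport--Schinzel sequences
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

This paper concerns multiclass classification with a fixed feature map.
An input is mapped to a vector in \(\R^n\), each of \(k\) labels receives
a linear score, and a label of largest score is predicted. A standard
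measure of the capacity of such a class is the dimension introduced by
\citet{natarajan1989}, which characterizes learnability for finitely many
labels~\citep{bendavid1995}.

When all of \(\R^n\) is available, this dimension is now known.
\citet{daniely2012} proved the lower bound \((n-1)(k-1)\).
The upper bound \(nk\) appears in \citet{daniely2014} and
\citet{shalevshwartz2014}, and \citet{pan2026} improved it to \(n(k-1)\).
\citet{liu2026} then obtained the exact value \(n(k-1)-1\) for pairwise
distinct class weights and \(n,k\ge3\). For their lower bound, they fix
the weights first and then place feature vectors on the decision
boundaries.

A feature map does not allow this order of choices. Its image may be a
curve, a discrete set, or a union of pieces of low dimension. With two
labels this causes no loss: the sets \(\{f>0\}\), with \(f\) in any
\(n\)-dimensional vector space of functions, have Vapnik--Chervonenkis
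dimension exactly \(n\) \citep{dudley1978}; see also \citet{cover1965}.
With more labels, the shattered set is larger than a basis, so its
geometry matters. We ask how far the feature set can be restricted before
the value \(n(k-1)-1\) is lost. To our knowledge, the dimension was not
known even for cubic scores in one variable.

We show that, for \(n\ge4\), the value is attained on every set that is
not covered by finitely many hyperplanes. The main step treats sequences
of exactly \(n(k-1)-1\) vectors whose maximal minors are all positive.
We read their candidate label pairs from one fixed word and look for
weights under which both candidates tie for the largest score at every
vector. A count of sign changes shows that such weights cannot degenerate
as the vectors move. One solution can therefore be continued to all
these sequences. Ramsey's theorem gives the result for general sets,
and a mixed-volume argument extends it to piecewise feature maps.
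A separate construction handles the Boolean cube. In the other direction,
we show that the result fails for \(n=3\), where the least possible value
is exactly the older bound \((n-1)(k-1)\). Thus quadratic scores in one
variable have dimension \(2k-2\), whereas cubic scores have dimension
\(4k-5\).

Describing an upper envelope by a word without long alternations is an
idea of \citet{davenport1965}; see \citet{sharir1995}. That theory asks
how many pieces an envelope can have. Here the number of pieces is only
linear in \(k\), but both the function space and the locations of the ties
are prescribed, and there are as many ties as free parameters.

Section~\ref{sec:preliminaries} collects the tools and states the main
theorems. Sections~\ref{sec:alternating} and~\ref{sec:general} prove the
lower bounds, Section~\ref{sec:upper} proves their sharpness, and
Section~\ref{sec:conclusion} concludes.

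\section{Preliminaries}\label{sec:preliminaries}

We define the dimension of a feature set, give a sufficient condition for
shattering, and record the geometric facts used later. Throughout,
\(k\ge3\) and \([k]=\{1,\ldots,k\}\). Hyperplanes pass through the origin
unless they are called affine.

\subsection{Natarajan dimension on a feature set}

For \(W=(w_1,\ldots,w_k)\in\R^{nk}\), let \(h_W(x)\) be the smallest label
\(c\) maximizing \(w_c\cdot x\). As in \citet{liu2026}, the class
\(\mathcal H_\Psi\) consists of the predictors \(h_W\) with pairwise
distinct weights.

\begin{definition}[Dimension of a feature set]
Vectors \(x_1,\ldots,x_m\) are shattered if there are candidate pairs
\(\{a_i,b_i\}\subseteq[k]\), \(a_i\ne b_i\), such that every labeling in
\(\prod_i\{a_i,b_i\}\) is realized by \(\mathcal H_\Psi\).
For \(\X\subseteq\R^n\), let \(\Ndim_k(\X)\) be the largest size of a
shattered subset of \(\X\).
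\end{definition}

If a feature map \(\phi\) has image \(\X\), then \(\Ndim_k(\X)\) is the
Natarajan dimension of \(\{h\circ\phi:h\in\mathcal H_\Psi\}\).
We use the upper bound of \citet[Proposition~2]{liu2026}: for
\(n,k\ge3\) and every \(\X\subseteq\R^n\),
\begin{equation}\label{eq:liu}
\Ndim_k(\X)\le n(k-1)-1.
\end{equation}
Our lower bounds do not depend on it.

\subsection{Tie systems}

Given vectors \(x_1,\ldots,x_m\) with candidate pairs, define the
comparison map by
\[
(TW)_i=(w_{b_i}-w_{a_i})\cdot x_i,\qquad i\in[m].
\]
We translate the weights so that \(w_1=0\). The domain of \(T\) then has
dimension \(n(k-1)\).

\begin{definition}[Tie system]
A tuple \(W\) \emph{fits} if, for every \(i\), both \(a_i\) and \(b_i\)
have maximum score at \(x_i\). It \emph{fits exactly} if, in addition,
no other label has maximum score at \(x_i\). The vectors and pairs form a
\emph{tie system} if \(T\) has rank \(m\) and some \(W\) fits exactly.
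\end{definition}

The next lemma is the perturbation step in the lower bound of
\citet{liu2026}.

\begin{lemma}\label{lem:tie}
The vectors of a tie system are distinct and are shattered.
\end{lemma}

\begin{proof}
Equal vectors would have the same pair of maximizing labels and would
give dependent rows of \(T\). Let \(W\) fit exactly.
For \(\sigma\in\{-1,1\}^m\), choose \(Z\) with \(TZ=\sigma\).
For small \(\varepsilon>0\), the unique winner at \(x_i\) under
\(W+\varepsilon Z\) is \(a_i\) if \(\sigma_i=-1\) and \(b_i\) if
\(\sigma_i=1\). A further small perturbation makes the weights distinct.
\end{proof}

Since the winners are unique, all our lower bounds hold under any
tie-breaking rule.

\subsection{Alternating sequences}

A sequence in \(\R^n\) with at least \(n\) terms is \emph{alternating} if
\[
\det(x_{i_1},\ldots,x_{i_n})>0
\quad\text{whenever } i_1<\cdots<i_n.
\]
Examples are the vectors \((1,t_i,\ldots,t_i^{n-1})\) with
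\(t_1<t_2<\cdots\). The same holds, up to the sign of one coordinate,
for any Chebyshev system on an interval \citep{karlin1966}.
Let \(\mathcal P_{n,m}\subseteq\R^{nm}\) be the open set of alternating
sequences of length \(m\).

We call a set of vectors \emph{rich} if it is not contained in a finite
union of proper subspaces of its linear span. The following facts are
standard, and we include their short proofs.

\begin{lemma}\label{lem:alternating}
\begin{enumerate}
\item[(a)] If \(x_0,\ldots,x_n\) is alternating in \(\R^n\) and
\((-1)^iw\cdot x_i\ge0\) for all \(i\), then \(w=0\).
\item[(b)] The set \(\mathcal P_{n,m}\) is connected for \(m\ge n\).
\item[(c)] A rich set spanning \(\R^n\), \(n\ge2\), contains an infinite
sequence that is alternating, possibly after the sign of one coordinate
is changed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cramer's rule gives \(\sum_i(-1)^i\Delta_ix_i=0\) with all
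\(\Delta_i>0\). Hence every \(w\cdot x_i\) is zero.

(b) For \(m=n\), this is the connectedness of the matrices with positive
determinant. Deleting the last term is an open map
\(\mathcal P_{n,m+1}\to\mathcal P_{n,m}\) with convex fibers, so it
suffices to show that this map is onto. Put
\(x_{m+1}=\sum_{r=0}^{n-1}(-\varepsilon)^rx_{m-r}\).
Let \(I\subseteq[m]\) have \(n-1\) elements, and let \(r\) be least with
\(m-r\notin I\). The minor on \(I\cup\{m+1\}\) equals \(\varepsilon^r\)
times the minor on \(I\cup\{m-r\}\), plus \(O(\varepsilon^{r+1})\).
It is therefore positive for small \(\varepsilon>0\).

(c) Choose each term outside the spans of all sets of at most \(n-1\)
earlier terms. Color the increasing \(n\)-tuples by the signs of their
determinants, and apply the theorem of \citet{ramsey1930}.
\end{proof}

\subsection{Generic points and mixed cells}\label{subsec:generic}

A nonempty subset of a real vector space is \emph{irreducible} if a
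product of polynomials vanishes on it only when one factor does.
Every set is a finite union of irreducible subsets, because its Zariski
topology is Noetherian \citep[Proposition~I.1.5]{hartshorne1977}.
A Cartesian product of irreducible sets is irreducible. Given finitely
many polynomials, an irreducible set contains a \emph{generic point}:
a point at which one of these polynomials vanishes only if it vanishes on
the whole set.

The next lemma is the existence of a mixed cell, in the sense of
\citet{huber1995}, stated without a genericity assumption.

\begin{lemma}\label{lem:mixed}
Let \(g_{ic}\), \(i\in[D]\), \(c\in[k]\), be affine functions on
\(\R^D\). Call a choice of pairs \(\{a_i,b_i\}\), \(i\in[D]\), independent
if the gradients of the functions \(g_{ib_i}-g_{ia_i}\) are linearly
independent. If an independent choice exists, then there are an
independent choice and a point \(\xi\) such that, for every \(i\), both
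\(a_i\) and \(b_i\) maximize \(g_{ic}(\xi)\).
\end{lemma}

\begin{proof}
The mixed volume of \(D\) polytopes in \(\R^D\) is positive exactly when
they contain segments with independent directions
\citep[Theorem~5.1.8]{schneider2014}. By multilinearity of the
determinant, the segments may be taken to join vertices.

Let \(P_i\) be the convex hull of the gradients of
\(g_{i1},\ldots,g_{ik}\). Let \(F_i(\xi)\) be the convex hull of the
gradients of those functions that are maximal at \(\xi\), and let
\(\widehat P_i\) be the convex hull of the points
\((\nabla g_{ic},g_{ic}(0))\). For positive \(\lambda_1,\ldots,\lambda_D\),
the \(D\)-dimensional upper faces of \(\sum_i\lambda_i\widehat P_i\) have
normals \((\xi,1)\), where \(\xi\) runs over a finite set independent of
the \(\lambda_i\). Their projections \(\sum_i\lambda_iF_i(\xi)\) subdivide
\(\sum_i\lambda_iP_i\). Take volumes and compare the coefficients of
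\(\lambda_1\cdots\lambda_D\). Since the \(P_i\) have positive mixed
volume, so do the \(F_i(\xi)\) for some \(\xi\).
\end{proof}

\subsection{Main results}

The following notion covers feature maps that are defined piecewise.

\begin{definition}[Chained set]\label{def:chained}
A set \(\X\subseteq\R^n\) is \emph{chained} if it contains rich sets
\(\X_1,\ldots,\X_s\) whose spans \(U_1,\ldots,U_s\) satisfy
\(\dim U_1\ge4\), \(U_1+\cdots+U_s=\R^n\), and
\begin{equation}\label{eq:overlap}
U_j\cap(U_1+\cdots+U_{j-1})\ne\{0\},\qquad 2\le j\le s.
\end{equation}
\end{definition}

The case \(s=1\) consists of the subsets of \(\R^n\), \(n\ge4\), that are
not covered by finitely many hyperplanes.

\begin{theorem}[Exact dimension]\label{thm:main}
For \(k\ge3\), we have
\[
\Ndim_k(\X)=n(k-1)-1
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] \(n\ge4\), and \(\X\) consists of the terms of an alternating
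sequence of length \(n(k-1)-1\) in \(\R^n\).
\item[(b)] \(\X\subseteq\R^n\) is chained.
\item[(c)] \(\X=\{1\}\times\{0,1\}^{n-1}\) and \(|\X|\ge16nk\).
\end{enumerate}
\end{theorem}

The size of \(\X\) is the least possible in~(a), and the size condition
in~(c) is optimal up to a constant factor. The second theorem shows that
the other hypotheses cannot simply be dropped.

\begin{theorem}[Sharpness]\label{thm:sharp}
\begin{enumerate}
\item[(a)] For \(k\ge3\), the minimum of \(\Ndim_k(\X)\) over rich sets
spanning \(\R^3\) is \(2k-2\), which is less than \(3(k-1)-1\).
It is attained by \(\{(1,t,t^2):t\in\R\}\).
\item[(b)] Theorem~\ref{thm:main}(b) fails for every \(k\ge3\)
if~\eqref{eq:overlap} is omitted.
\item[(c)] For \(k=3\), there are \(7=4(k-1)-1\) vectors in \(\R^4\),
any four of them independent, that are not shattered.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from~\eqref{eq:liu}, Lemma~\ref{lem:tie},
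and Propositions~\ref{prop:alternating}--\ref{prop:cube}.
Theorem~\ref{thm:sharp} is proved in Section~\ref{sec:upper}.

\section{A lower bound for alternating sequences}\label{sec:alternating}

We first choose candidate pairs that depend only on \(n\) and \(k\).
We then show that they turn every alternating sequence into a tie system.

\subsection{Candidate pairs and alternations}

For \(n\ge4\), define a word \(\omega^{(n)}\) and an ordering
\(\pi^{(n)}\) of \([k]\) recursively. Start with
\[
\begin{aligned}
\omega^{(4)}&=(1\,3)(1\,4)\cdots(1\,k)\;1\,2\,1\,2\;
               (3\,2)(4\,2)\cdots(k\,2),\\
\pi^{(4)}&=(2,k,k-1,\ldots,3,1).
\end{aligned}
\]
If \(\pi^{(n)}=(\pi_1,\ldots,\pi_k)\), append \(\pi_2\cdots\pi_k\) to
\(\omega^{(n)}\) to obtain \(\omega^{(n+1)}\), and reverse \(\pi^{(n)}\)
to obtain \(\pi^{(n+1)}\). The word \(\omega^{(n)}\) has \(n(k-1)\) letters
and ends with the first label of \(\pi^{(n)}\).

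Put \(m=n(k-1)-1\). The candidate pair of an index \(i\in[m]\) consists of
the letters in positions \(i\) and \(i+1\) of \(\omega^{(n)}\).
Let \(I_c\) be the set of indices having \(c\) as a candidate.
For \(n=4\), we name the indices, in increasing order,
\[
p_3,p_3',\ldots,p_k,p_k',\quad q_1,q_2,q_3,\quad
r_3,r_3',\ldots,r_k,r_k'.
\]
The pair is \(\{1,c\}\) at the \emph{left} indices \(p_c,p_c'\), it is
\(\{1,2\}\) at \(q_1,q_2,q_3\), and it is \(\{2,c\}\) at the \emph{right}
indices \(r_c,r_c'\). In particular, the sets \(I_c\) are pairwise
different for every \(n\ge4\).

An \emph{alternation} between two sets of indices is a strictly increasing
sequence whose terms are taken from the two sets in turn. The sets may
overlap.

\begin{lemma}\label{lem:saturated}
If \(a\) precedes \(b\) in \(\pi^{(n)}\), there is an alternation of length
\(n\) between \(I_a\) and \(I_b\) whose last term is taken from \(I_a\).
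\end{lemma}

\begin{proof}
For \(n=4\) and labels \(c,d\ge3\), use the following sequences.
\begin{center}
\begin{tabular}{ll}
\toprule
\((a,b)\) & Alternation\\
\midrule
\((2,1)\) & \(p_3,q_1,q_2,q_3\)\\
\((2,c)\) & \(p_c,q_1,r_c,r_c'\)\\
\((c,1)\) & \(p_c,p_c',q_1,r_c\)\\
\((d,c)\), \(c<d\) & \(p_c,p_d,r_c,r_d\)\\
\bottomrule
\end{tabular}
\end{center}
In passing from \(n\) to \(n+1\), the new index \(m+j\), \(j\in[k-1]\),
receives the pair \(\{\pi_j,\pi_{j+1}\}\). Every label is thus a candidate
at a new index. Extend the alternation by a new index in \(I_b\), and note
that \(b\) precedes \(a\) in the reversed ordering.
\end{proof}

The next lemma will exclude both a tie among three labels and a collision
of two weights.

\begin{lemma}[No degeneration]\label{lem:rigid}
Let \(I_c\subseteq M_c\subseteq[m]\) for \(c\in[k]\), and let \(\sim\) be
an equivalence relation on \([k]\). Suppose that
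\begin{enumerate}
\item[(i)] \(a\sim b\) implies \(M_a=M_b\);
\item[(ii)] an alternation of length \(n+1\) between \(M_a\) and \(M_b\)
implies \(a\sim b\).
\end{enumerate}
If the labels are not all equivalent, then \(M_c=I_c\) for every \(c\).
\end{lemma}

\begin{proof}
\emph{Case \(n=4\).}
If \(1\sim2\), then \(M_1=[m]\). For each \(c\ge3\), the sequence
\(p_c,p_c',q_1,r_c,r_c'\) is then an alternation between \(M_1\) and
\(M_c\), so all labels are equivalent. Hence \(1\not\sim2\).

A left index \(p\in M_2\) would give the alternation
\(p,q_1,q_2,q_3,r_3\) between \(M_2\) and \(M_1\). A right index
\(r\in M_1\) would give \(p_3,q_1,q_2,q_3,r\). Thus \(M_1=I_1\) and
\(M_2=I_2\).

Let \(c\ge3\). Since \(M_c\) contains a left and a right index, \(c\) is
equivalent to neither \(1\) nor \(2\). Suppose \(i\in M_c\setminus I_c\).
If \(i<q_3\), then \(i,p_c,p_c'\) all lie in \(M_c\cap M_1\). These three
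indices in increasing order, followed by \(q_3,r_c\), form an alternation
of length five between \(M_c\) and \(M_1\). If \(i\ge q_3\), then
\(i,r_c,r_c'\) all lie in \(M_c\cap M_2\). Preceded by \(p_c,q_1\), they
give such an alternation between \(M_c\) and \(M_2\). Both cases
contradict~(ii).

\emph{From \(n\) to \(n+1\).}
Keep \(m\) and \(\pi\) for level \(n\), and let the data be given at level
\(n+1\). Every label is a candidate at a new index, so every alternation
within \([m]\) can be extended by one term. The sets \(M_c\cap[m]\), with
the same relation, therefore satisfy the hypotheses at level \(n\).
By induction, \(M_c\cap[m]=I_c\cap[m]\). These sets are pairwise
different, so no two distinct labels are equivalent. Hence no two
distinct labels have an alternation of length \(n+2\).

Suppose \(m+j\in M_{\pi_l}\) with \(l\notin\{j,j+1\}\).
If \(l<j\), take the alternation of Lemma~\ref{lem:saturated} at level
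\(n\) for \((\pi_l,\pi_j)\), and append \(m+j-1\) and \(m+j\).
If \(l>j+1\), take the one for \((\pi_{j+1},\pi_l)\), and append \(m+j\)
and \(m+j+1\). In both cases we obtain an alternation of length \(n+2\),
a contradiction.
\end{proof}

\subsection{Continuation from one sequence}

\begin{proposition}[Alternating sequences]\label{prop:alternating}
Let \(n\ge4\) and \(m=n(k-1)-1\). With the pairs read from
\(\omega^{(n)}\), every sequence in \(\mathcal P_{n,m}\) is a tie system.
It is fitted exactly by pairwise distinct weights.
\end{proposition}

Let \(E\subseteq\mathcal P_{n,m}\) consist of the sequences fitted by some
\(W\ne0\) with \(w_1=0\). The proof has three steps. Step~1 uses
polynomials to show that \(E\) is nonempty. Step~2 uses
Lemma~\ref{lem:rigid} to show that each member of \(E\) is a tie system.
Step~3 deduces that \(E\) is open and closed.

\begin{proof}
\emph{Step 1: one sequence on the moment curve.}
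We construct distinct polynomials \(f_1,\ldots,f_k\) of degree less than
\(n\) and points \(t_1<\cdots<t_m\) with the following property.
At \(t_i\), exactly the two candidates of \(i\) are maximal, and their
difference has a simple zero.

For \(n=4\), choose
\(\gamma_3<\cdots<\gamma_k<0<\delta_3<\cdots<\delta_k\), and write
\(t=u_c+v_c\), where
\[
u_c=\frac{\delta_c(t-\gamma_c)}{\delta_c-\gamma_c},
\qquad
v_c=\frac{-\gamma_c(t-\delta_c)}{\delta_c-\gamma_c}.
\]
Set \(g_c=u_c^2(t+2v_c)\). Expanding \((u_c+v_c)^3\) gives
\[
t^3-g_c=v_c^2(t+2u_c).
\]
We have \(t+2v_c<0\) for \(t\le0\), and \(t+2u_c>0\) for \(t\ge0\).
Hence \(g_c\le\max\{0,t^3\}\), with equality only at \(\gamma_c\) and
\(\delta_c\), where the difference has a zero of order exactly two. Put
\[
f_1=0,\qquad f_2=t^3-\varepsilon t,\qquad
f_c=g_c+\varepsilon\quad(c\ge3).
\]
For small \(\varepsilon>0\), the polynomial \(f_c-f_1\) has two simple
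zeros near \(\gamma_c\), the polynomial \(f_2-f_1\) has three near \(0\),
and \(f_c-f_2\) has two near \(\delta_c\). At each of these zeros, all
other labels have smaller values. These are the required points.

Now suppose the polynomials are given at level \(n\). Let \(\alpha_c\) be
the coefficient of \(t^{n-1}\) in \(f_c\), and let \(a\) precede \(b\) in
\(\pi=\pi^{(n)}\). By Lemma~\ref{lem:saturated}, there are
\(\tau_1<\cdots<\tau_n\) with \((-1)^{n-i}(f_a-f_b)(\tau_i)\ge0\).
These values are not all zero, so Lagrange interpolation gives
\[
\alpha_a-\alpha_b=\sum_{i=1}^n
\frac{(f_a-f_b)(\tau_i)}{\prod_{l\ne i}(\tau_i-\tau_l)}>0.
\]
Choose slopes \(\beta_c\) so that the lines
\(L_c(y)=\alpha_c+\beta_cy\) satisfy, for \(j\in[k-1]\),
\[
L_{\pi_{j+1}}(y)-L_{\pi_j}(y)
=(\alpha_{\pi_j}-\alpha_{\pi_{j+1}})(y/j-1).
\]
At \(y=j\), exactly \(L_{\pi_j}\) and \(L_{\pi_{j+1}}\) are maximal, and
their difference has a simple zero. Set
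\(\widetilde f_c=f_c+\varepsilon\beta_ct^n\) for a new
\(\varepsilon>0\). As \(\varepsilon\to0\), we have coefficientwise
\[
\widetilde f_c\to f_c,\qquad
\varepsilon^{n-1}\widetilde f_c(y/\varepsilon)\to y^{n-1}L_c(y).
\]
Simple zeros and strict inequalities persist under small perturbations.
The old points therefore move slightly, and \(k-1\) new points
\((j+o(1))/\varepsilon\) appear to their right, with pairs
\(\{\pi_j,\pi_{j+1}\}\). This completes the induction.
The vectors \((1,t_i,\ldots,t_i^{n-1})\) are fitted by the coefficient
vectors of the polynomials \(f_c-f_1\), so \(E\ne\varnothing\).

\emph{Step 2: exactness and full rank.}
Let \(W\ne0\), with \(w_1=0\), fit a sequence in \(\mathcal P_{n,m}\).
Let \(M_c\) be the set of indices at which \(c\) has maximum score, and
write \(a\sim b\) if \(w_a=w_b\). Along an alternation between \(M_a\) and
\(M_b\), the values \((w_a-w_b)\cdot x_i\) are alternately nonnegative and
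nonpositive. By Lemma~\ref{lem:alternating}(a), the hypotheses of
Lemma~\ref{lem:rigid} hold. Thus \(M_c=I_c\) for all \(c\).
This means that \(W\) fits exactly, and it implies that the weights are
pairwise distinct.

The nonzero fitting tuples form a closed subset of
\(\ker T\setminus\{0\}\). They all fit exactly, so this subset is also
open. If \(\dim\ker T\ge2\), then \(\ker T\setminus\{0\}\) is connected,
and \(-W\) fits as well. This is impossible: a third label has a smaller
score than the candidates at \(x_1\) under \(W\), and hence a larger score
under \(-W\). Therefore \(\dim\ker T=1\), and \(T\) has rank \(m\).

\emph{Step 3: all alternating sequences.}
Fitting is a closed condition, and we may normalize \(\|W\|=1\).
By compactness of the sphere, \(E\) is closed in \(\mathcal P_{n,m}\).
Near a member of \(E\), the map \(T\) keeps rank \(m\), so \(W\) extends
to a continuous generator of its kernel. The strict inequalities from
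Step~2 persist, and hence \(E\) is open. By
Lemma~\ref{lem:alternating}(b), \(E=\mathcal P_{n,m}\).
\end{proof}

\begin{example}[Seven integers and three cubics]\label{ex:seven}
For \(n=4\) and \(k=3\), the word is \(1\,3\,1\,2\,1\,2\,3\,2\).
On \(-3,\ldots,3\), take \(f_2=-f_1=5(t^3-t)\) and \(f_3=18t^2-42\).
\begin{center}
\begin{tabular}{rrrrc}
\toprule
\(t\)&\(f_1\)&\(f_2\)&\(f_3\)&Pair\\
\midrule
\(-3\)&\(120\)&\(-120\)&\(120\)&\(\{1,3\}\)\\
\(-2\)&\(30\)&\(-30\)&\(30\)&\(\{1,3\}\)\\
\(-1\)&\(0\)&\(0\)&\(-24\)&\(\{1,2\}\)\\
\(0\)&\(0\)&\(0\)&\(-42\)&\(\{1,2\}\)\\
\(1\)&\(0\)&\(0\)&\(-24\)&\(\{1,2\}\)\\
\(2\)&\(-30\)&\(30\)&\(30\)&\(\{2,3\}\)\\
\(3\)&\(-120\)&\(120\)&\(120\)&\(\{2,3\}\)\\
\bottomrule
\end{tabular}
\end{center}
Small cubic perturbations of these scores realize all \(128\) candidate
labelings. By Proposition~\ref{prop:alternating}, the same pairs work for
any seven distinct real numbers.
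\end{example}

\section{Lower bounds for other feature sets}\label{sec:general}

Proposition~\ref{prop:alternating} and Lemma~\ref{lem:alternating}(c)
already settle rich sets spanning \(\R^n\), \(n\ge4\). We now treat two
kinds of sets that may be covered by finitely many hyperplanes.

\subsection{Chained sets}

\begin{proposition}[Chained sets]\label{prop:chained}
Every chained set in \(\R^n\) contains a tie system of size \(n(k-1)-1\).
\end{proposition}

The idea is to start in \(\X_1\) and gain \(k-1\) ties for each further
dimension. In Step~1, we choose all vectors in advance and state the
induction hypothesis. Step~2 excludes accidental ties. In Step~3,
Lemma~\ref{lem:mixed} extends the weights to the next subspace without
changing any earlier score.

\begin{proof}
\emph{Step 1: a generic list of vectors.}
Use the notation of Definition~\ref{def:chained}, and put
\[
V_j=U_1+\cdots+U_j,\qquad m_j=(k-1)\dim V_j-1.
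\]
After discarding redundant sets, we may assume that
\(e_j=\dim V_j-\dim V_{j-1}\) is positive for \(j\ge2\).
For these \(j\), fix a nonzero \(u_j\in U_j\cap V_{j-1}\).

By Lemma~\ref{lem:alternating}(c), we may replace \(\X_1\) by an infinite
sequence that is alternating in suitable orthonormal coordinates on
\(U_1\). Replace it again by an infinite irreducible subset, which still
spans \(U_1\). For \(j\ge2\), write \(\X_j\) as a finite union of
irreducible subsets. By richness, one of them spans \(U_j\), and we
replace \(\X_j\) by it.

Set \(m_0=0\), and say that \(i\) has type \(j\) if \(m_{j-1}<i\le m_j\).
Let \(\mathcal Y\) be the set of lists \(X=(x_1,\ldots,x_{m_s})\) with
\(x_i\in\X_j\) whenever \(i\) has type \(j\). This set is irreducible.

Consider any \(j\) and any choice of pairs for the first \(m_j\) indices.
On weights in \(V_j\) with \(w_1=0\), the comparison map is, in a fixed
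basis, an \(m_j\times(m_j+1)\) matrix whose \(i\)-th row is linear in
\(x_i\). Its signed maximal minors define a weight tuple \(K(X)\), which
is linear in each of \(x_1,\ldots,x_{m_j}\). When the matrix has full
rank, \(K(X)\) spans its kernel.

Fix \(X\in\mathcal Y\) generic for the following finite family of
polynomials:
\begin{itemize}
\item the squared distances \(\|x_i-x_l\|^2\);
\item for \(j\ge2\), the determinants in \(V_j/V_{j-1}\) of any \(e_j\)
vectors of type \(j\);
\item \((K_c(X)-K_d(X))\cdot z\), for all \(j\), all choices of pairs,
all labels \(c,d\), and \(z\) among \(x_1,\ldots,x_{m_j}\) and,
if \(j<s\), \(u_{j+1}\).
\end{itemize}
The vectors of type \(1\) are then distinct. For \(j\ge2\), any \(e_j\)
vectors of type \(j\) are independent modulo \(V_{j-1}\).

We prove by induction on \(j\) that there are pairs for the first \(m_j\)
indices and weights \(w_c\in V_j\), with \(w_1=0\), such that
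\begin{enumerate}
\item[(A)] \(W\) fits, and the comparison matrix has rank \(m_j\);
\item[(B)] for \(c\ne d\), the vector \(w_c-w_d\) is orthogonal to none of
\(U_1,\ldots,U_j\).
\end{enumerate}
For \(j=1\), the vectors can be ordered into an alternating sequence, so
this follows from Proposition~\ref{prop:alternating}.

\emph{Step 2: exclusion of accidental ties.}
Assume (A) and (B) at stage \(j\). We claim that \(W\) fits exactly and,
if \(j<s\), that the numbers \(w_c\cdot u_{j+1}\) are pairwise distinct.

Suppose \((w_c-w_d)\cdot x_i=0\), where \(c=a_i\) and
\(d\notin\{a_i,b_i\}\). Full rank gives \(x_i\ne0\) and shows that
\(K(X)\) is a nonzero multiple of \(W\). The polynomial
\((K_c-K_d)\cdot x_i\) thus vanishes at \(X\), and hence on
\(\mathcal Y\). It is linear in each \(x_l\) with \(l\ne i\) and
\(l\le m_j\). Consequently, it still vanishes if we keep \(x_i\) and
replace the other vectors by arbitrary vectors in the subspaces of their
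types.

Obtain \(W'\) by adding \(\varepsilon x_i\) to \(w_d\) and translating the
first weight back to zero. The candidates of \(i\) still have equal scores
at \(x_i\). By~(B), every other \(x_l\) can be moved by \(O(\varepsilon)\),
within the subspace of its type, so that its candidates have equal scores
under \(W'\). Call the new list \(X'\). For small \(\varepsilon>0\), its
matrix has full rank, so \(K(X')\) is a nonzero multiple of \(W'\). But
\[
(w_c'-w_d')\cdot x_i=-\varepsilon\|x_i\|^2\ne0,
\]
a contradiction. Thus \(W\) fits exactly.

If \((w_c-w_d)\cdot u_{j+1}=0\) with \(c\ne d\), apply the same argument to
\((K_c-K_d)\cdot u_{j+1}\), which is linear in all of
\(x_1,\ldots,x_{m_j}\). This time add \(\varepsilon u_{j+1}\in V_j\) to
\(w_d\) and move all the vectors. The claim follows.

\emph{Step 3: extension of the weights.}
Let \(j<s\), \(L=V_{j+1}\cap V_j^\perp\), and \(e=e_{j+1}=\dim L\).
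The tuples \(\xi\in L^k\) with \(\xi_1=0\) form a space of dimension
\(e(k-1)\). This is also the number of indices of type \(j+1\).
For each such index, put
\[
g_{ic}(\xi)=(w_c+\xi_c)\cdot x_i.
\]
Giving the pair \(\{1,c\}\) to \(e\) of these indices, for each \(c\ge2\),
is an independent choice. Lemma~\ref{lem:mixed} therefore supplies
\(\xi\) and independent pairs for which \(W+\xi\) fits the new vectors.

The scores at the old vectors are unchanged, since \(L\perp V_j\).
The old comparison rows vanish on \(L^k\), while the new rows are
independent there. Hence all \(m_{j+1}\) rows are independent, which
gives~(A). Condition~(B) is unchanged for \(U_1,\ldots,U_j\).
It holds for \(U_{j+1}\) because the scores at
\(u_{j+1}\in U_{j+1}\cap V_j\) are unchanged and, by Step~2, distinct.
This completes the induction. At stage \(s\), (A) and Step~2 give the
required tie system.
\end{proof}

\begin{example}[Common feature maps]\label{ex:features}
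Let the \(n\) coordinates of \(\phi\) be linearly independent functions.

If \(\phi\) is real analytic on a connected open set, its image is rich,
because a product of nonzero analytic functions is nonzero. The dimension
is thus \(n(k-1)-1\) whenever \(n\ge4\). In particular, polynomial scores
of degree at most \(r\) in \(p\) variables have dimension
\[
\binom{p+r}{r}(k-1)-1
\quad\text{whenever}\quad\binom{p+r}{r}\ge4.
\]

Next, cover \(\R^p\) by finitely many closed convex polyhedra with nonempty
interiors. Let \(\phi\) be polynomial on each of them, with one coordinate
equal to \(1\). The image of each polyhedron is rich. Since \(\R^p\) is
connected, the polyhedra can be ordered, starting from any one of them, so
that each later one meets an earlier one. A common point has a nonzero
feature vector, which gives~\eqref{eq:overlap}. The dimension is therefore
\(n(k-1)-1\) as soon as the image of one polyhedron spans at least four
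dimensions. This covers cubic splines with fixed knots. It also covers an
affine output layer on any fixed ReLU network whose Jacobian has rank at
least three on some linear region. There, \(n\) is the dimension of the
function space spanned by the network outputs and the constants.
\end{example}

\subsection{The Boolean cube}

\begin{proposition}[Boolean cube]\label{prop:cube}
If \(2^{n-1}\ge16nk\), then \(\{1\}\times\{0,1\}^{n-1}\) contains a tie
system of size \(n(k-1)-1\).
\end{proposition}

We use \(n-1\) ties with label \(1\) to determine each other weight up to
scale, and single ties with label \(2\) to link the scales. A code keeps
the ties of different labels apart.

\begin{proof}
Put \(p=n-4\). A binary matrix with \(p\) distinct nonzero columns and
\(\lceil\log_2(p+1)\rceil\) rows has a kernel of size at least
\(2^p/(2p)\ge k\). This kernel is a shortened Hamming code, of minimum
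distance at least three. Choose distinct codewords \(v_2,\ldots,v_k\).

Omit the constant coordinate and write a point as
\((x,y)\in\{0,1\}^3\times\{0,1\}^p\). With \(d_H\) denoting Hamming
distance, the scores
\[
\begin{gathered}
f_1=0,\qquad f_2=x_1+x_2+x_3-2,\\
f_c=1-d_H(y,v_c)\quad(c\ge3)
\end{gathered}
\]
are affine on the cube. Let \(v^{(j)}\) be \(v\) with its \(j\)-th bit
changed. Select the following points, for \(j\in[p]\) and \(c\ge3\).
\begin{center}
\begin{tabular}{cl}
\toprule
Pair & Points\\
\midrule
\(\{1,2\}\) & \((110,v_2^{(j)})\)\\
            & \((110,v_2),\ (101,v_2),\ (011,v_2)\)\\
\(\{1,c\}\) & \((000,v_c^{(j)})\)\\
            & \((100,v_c^{(1)}),\ (010,v_c^{(1)}),\ (001,v_c^{(1)})\)\\
\(\{2,c\}\) & \((111,v_c)\)\\
\bottomrule
\end{tabular}
\end{center}
There are \((n-1)(k-1)+k-2=n(k-1)-1\) points. Where the pair contains
\(1\), both candidates have score \(0\) and all other scores are negative.
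At \((111,v_c)\), both candidates have score \(1\) and all other scores
are at most \(0\). Hence the scores fit exactly.

For each \(c\ge2\), the \(n-1\) points with pair \(\{1,c\}\) are affinely
independent. A tuple in \(\ker T\) therefore has scores \(\lambda_cf_c\)
for some \(\lambda_c\in\R\). The points \((111,v_c)\) force
\(\lambda_c=\lambda_2\). Thus \(\dim\ker T=1\), and \(T\) has full rank.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We now prove the three parts of Theorem~\ref{thm:sharp}.

\subsection{Three features}

\begin{proposition}[Three features]\label{prop:three}
Every rich set \(\X\) spanning \(\R^3\) satisfies
\(\Ndim_k(\X)\ge2k-2\). Equality holds for
\(\X=\{(1,t,t^2):t\in\R\}\).
\end{proposition}

\begin{proof}
\emph{Step 1: the lower bound.}
By Lemma~\ref{lem:alternating}(c), we may take an alternating sequence
\(x_1,\ldots,x_{2k-2}\) in \(\X\). For \(c\ge2\), give the pair
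\(\{1,c\}\) to \(x_{2c-3}\) and \(x_{2c-2}\), and define
\[
w_c\cdot x=-\det(x_{2c-3},x_{2c-2},x).
\]
This score is negative at every other term of the sequence.
With \(w_1=0\), the weights fit exactly. The comparison rows are
independent, so Lemma~\ref{lem:tie} applies.

\emph{Step 2: removal of labels.}
Let \(t_1<\cdots<t_m\) give a shattered subset of the parabola, and let
\(I_c\) be the set of indices with candidate \(c\). For \(a\ne b\), there
is no alternation of length four between \(I_a\) and \(I_b\). Indeed,
weights realizing these four labels would satisfy \(w_a=w_b\) by
Lemma~\ref{lem:alternating}(a). Let \(\mu(k)\) be the greatest length of a
list of pairs from \(k\) labels with no such alternation. Then
\(\mu(1)=0\) and \(\mu(2)=3\).

In any such list, we claim that either some \(|I_c|\le2\), or two labels
have the same three-element set of indices. Suppose all \(|I_c|\ge3\).
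Choose a label \(a\) and indices \(i<j<l\) in \(I_a\) with \(l-i\) least.
Let \(b\) be the other candidate of \(j\). An element of \(I_b\) outside
\([i,l]\) would give an alternation of length four. Hence
\(I_b\subseteq[i,l]\), and minimality forces \(I_b=\{i,j,l\}\).
Exchanging \(a\) and \(b\) gives \(I_a=\{i,j,l\}\), as claimed.
Removing the one or two labels, together with their indices, yields
\begin{equation}\label{eq:recursion}
\mu(k)\le\max\{\mu(k-1)+2,\ \mu(k-2)+3\}.
\end{equation}

\emph{Step 3: three labels.}
Suppose \(k=3\) and \(m\ge5\). Any two of the sets \(I_c\) cover \([m]\),
so the second alternative of the claim is impossible. Thus some
\(|I_c|\le2\), and at least three indices carry the pair \(\{a,b\}\) of
the other labels. Any fourth index lies in \(I_a\cup I_b\) and completes
an alternation of length four. Hence \(\mu(3)\le4\).
Now~\eqref{eq:recursion} gives \(\mu(4)\le6\) and, by induction,
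\(\mu(k)\le2k-2\) for all \(k\ge3\).
\end{proof}

\subsection{Overlap and general position}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Write \(\R^8\) as an orthogonal sum of four-dimensional subspaces
\(U_1,U_2\). Let \(\X_j\) be an affine hyperplane of \(U_j\) that misses
the origin. It is rich and spans \(U_j\). On a finite subset of \(\X_j\),
subtracting a small multiple of \(c\) from the score of each label \(c\)
makes every predicted label a unique winner. Every labeling realized on
that subset is therefore realized by distinct weights in \(U_j\).
By~\eqref{eq:liu}, a shattered set has at most \(4(k-1)-1\) points in each
\(\X_j\). Hence \(\Ndim_k(\X_1\cup\X_2)\le8(k-1)-2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(c)]
In \(\R^3\), take the two apexes \((0,0,\pm1)\) and the vertices of a
regular pentagon centered at the origin in the horizontal plane.
Give each point the additional coordinate \(1\). We show that no
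sufficiently small perturbation of these seven vectors is shattered.
This suffices, since some of these perturbations make any four vectors
independent.

Suppose instead that shattered perturbations converge to the seven
vectors. Along a subsequence, the candidate pairs are fixed. The apexes
have a common candidate \(a\). Let \(b,c\) be the other labels, and let
\(A,B,C\) be the sets of pentagon vertices with pairs \(\{b,c\}\),
\(\{a,b\}\), and \(\{a,c\}\), respectively.

Let \(A\subseteq S\subseteq A\cup B\). Assigning \(b\) to \(S\) and \(a\)
to all other points is a candidate labeling. Normalize \(w_b-w_a\) and
pass to a limit. We obtain a nonzero affine function \(g\) on \(\R^3\)
that is nonnegative on \(S\) and nonpositive at the other points.
It is nonpositive at both apexes, so \(g(0)\le0\), and \(g\) does not
vanish identically on the horizontal plane.
By Lemma~\ref{lem:alternating}(a) applied to the pentagon, \(S\) consists
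of cyclically consecutive vertices. Moreover, \(|S|\le3\), since the
convex hull of any four vertices contains the origin in its relative
interior. The same conclusions hold when
\(A\subseteq S\subseteq A\cup C\).

Since \(|A\cup B|+|A\cup C|=5+|A|\), one of these two sets has three
elements. Its middle vertex lies in \(A\), because otherwise we could
delete it and obtain a set \(S\) that is not consecutive. Hence \(|A|=1\),
both sets have three elements, and both have the element of \(A\) as their
middle vertex. They are therefore equal and cannot cover the pentagon,
a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For \(n\ge4\) and \(k\ge3\), the value \(n(k-1)-1\) found by
\citet{liu2026} is attained on every feature set that is not covered by
finitely many hyperplanes, and already on every alternating sequence of
that length. For \(n=3\), the best guarantee for such feature sets is
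\(2k-2\). By the finite form of Ramsey's theorem, for \(n\ge4\) the full
value is also attained on every sufficiently large finite set in general
position. Theorem~\ref{thm:sharp}(c) shows that \(n(k-1)-1\) vectors do not
always suffice, and we leave the least sufficient number open.

\end{document}
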